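# Cheapest Cab Rides Through Periodic Traffic Lights

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahuja, Orlin, Pallottino and Scutellà studied routes that pay $\alpha$ per unit of driving time and $\beta$ per unit of delay. They showed that finding a cheapest route in a dynamic network is NP-hard for all positive $\alpha\ne\beta$. We ask whether traffic lights alone cause this hardness when waiting is cheaper than driving, as on a taxi meter. For bounded-degree road networks with $n$ nodes and constant street times, the answer is governed by the number $k$ of intervals $[c,2c]$ needed to cover the cycle times of the lights. We show that: (i) for $\beta\le\alpha$ and fixed $k$, cheapest routes can be found in $O(n^{2k+1}\log n)$ operations, and in $O(n^2\log n)$ if all cycle times are equal; (ii) for fixed $k$, the worst-case number of Pareto-optimal pairs of arrival time and driving time at a node is $\Theta(n^{2k})$; and (iii) for fixed integers $\alpha>\beta>0$, the problem is NP-hard if $k$ is unrestricted, and for fixed $k$ an exponent below $2k$ would contradict the Strong Exponential Time Hypothesis.

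## 1. Introduction

Let $G=(N,A)$ be a directed network with $n$ nodes, $m$ arcs and a source $s$. We call $G$ a *road network* if its degrees are bounded by a constant, so that $m=O(n)$. A vehicle leaves $s$ at time 0. If it enters arc $a$ at time $t$, it leaves at time $t+d_a(t)$. All times are nonnegative integers. As in the transformed network of Ahuja, Orlin, Pallottino and Scutellà [1, Section 5], there are two kinds of arcs.

A *street* is an arc with the FIFO property: $t+d_a(t)$ is nondecreasing in $t$. Its *driving time* is $d_a^*=\min_t d_a(t)$, and its *excess time* is $d_a(t)-d^*_a$. We write $e^*$ for the largest excess time of a street. Thus $e^*=0$ means that street times are constant.

A *signal* is a turn controlled by a light. It has a cycle time $C_a$, a green duration $g_a\ge1$ and an offset $h_a$. With $\bar t=(t+h_a)\bmod C_a$, we have $d_a(t)=0$ if $\bar t<g_a$, and $d_a(t)=C_a-\bar t$ otherwise. A signal has driving time 0, so all waiting at it is excess time. Signals also have the FIFO property.

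For a walk $W$ from $s$, let $d(W)$ be its arrival time, $d^*(W)$ its total driving time, and $e(W)=d(W)-d^*(W)$. Its cost is

$$c(W)=\alpha d^*(W)+\beta e(W)=\beta d(W)+(\alpha-\beta)d^*(W).\tag{1}$$

We study the following case of the minimum cost route problem of [1].

**Minimum Fare Route Problem:** Given $0\le\beta\le\alpha$, find a walk of least cost from $s$ to each node.

The cab is the example offered in [1] for $\beta<\alpha$, and traffic lights are the motivating application there. However, the hardness proofs of [1] do not cover the two together. The proof for positive $\alpha\neq\beta$ uses arcs that impose the same delay at every relevant arrival time, whereas a red light releases all vehicles at the same moment. The proof for lights alone takes $\alpha=0$. We therefore ask: *do traffic lights by themselves make the cheapest cab ride hard to find?*

The other positive rates are understood. If $\beta=\alpha$, Dijkstra's algorithm applies (Kaufman and Smith [6]). If $\beta>\alpha>0$, one red phase suffices for NP-hardness (Kleff et al. [7, Theorem 1]). For $0<\beta<\alpha$, the algorithm of [1] takes $O(nm\max\{e^*,w^*\})$ time, where $w^*$ is the longest cycle time. This is only pseudo-polynomial, even if $e^*=0$.

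Several other papers are related. The abstract of [2] reports general NP-hardness, and some polynomial special cases, for minimum cost paths through lights; we have not compared those cases with ours. Kleff et al. [7] show that road closures with cheap waiting can produce exponentially many Pareto-optimal routes. He et al. [4] and Omer and Poss [10] give polynomial algorithms for certain problems with voluntary waiting and piecewise linear travel times. Their running times depend on the number of breakpoints, and periodic lights can have exponentially many. The idea of assembling an optimal route from fastest pieces anchored at breakpoints appears in [4].

The *label* of $W$ is the pair $(d(W),d^*(W))$. A label at node $v$ is *efficient* if no walk from $s$ to $v$ has a different label that is no larger in both coordinates. By (1), the minimum fare is attained at an efficient label. A network has *$k$ scales* if its cycle times can be covered by $k$ intervals of the form $[c,2c]$.

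Our upper bounds count arithmetic operations, including remainders, and evaluations of $d_a(t)$ and $d^*_a$. For lower bounds, we say that an algorithm has *exponent* $\lambda\ge1$ if it runs in time $O(n^\lambda)$ times a polynomial in the bit length of the largest input number.

Our results for road networks are as follows.

1. For fixed integers $\alpha>\beta>0$ and $e^*=0$, the problem is NP-hard, even on series-parallel networks. With $k$ scales, it needs exponent at least $2k$ under the Strong Exponential Time Hypothesis (Section 2).

2. For the same rates, an exponent below $2k+1$ would give a proportional saving over exhaustive search for minimum weight cliques. So would an exponent below 2 for a common cycle time (Section 3).

3. For fixed $k$, the problem can be solved in $O(n^{2k+1}(1+ne^*)\log(n+e^*))$ operations. This removes $w^*$ from the bound of [1]. If $e^*=0$, each node has $O(n^{2k})$ efficient labels (Section 4), and this bound is attained (Section 2).

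4. If $e^*=0$ and all cycle times are equal, $O(n^2\log n)$ operations suffice (Section 5).

## 2. Complexity of the Minimum Fare Route Problem

In this section and the next, $\alpha>\beta\ge1$ are fixed integers, $\gamma=\alpha-\beta$, and $e^*=0$. We build acyclic networks with a single destination. A *fork* is a set of parallel paths, its *branches*, between two nodes. Nodes of large degree can be replaced by binary trees of zero-time streets. This gives a road network of size linear in the number of arcs, and it keeps a series-parallel network series-parallel.

We first store a number in the arrival time, at a cost that does not depend on the number. We then use lights to read its bits. Branches of equal cost and different duration come from [1, Theorem 2], and lights are used to test the time in [1, Theorem 6]. Our task is to do both with lights of only $k$ scales.

### The Clock Network

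Suppose that $C$ is even, $0\le w\le C/2$, and a vehicle is known to arrive at a time congruent to $\varphi$ modulo $C$. Take a signal of cycle time $C$ that turns green at the times congruent to $\varphi+w$ and stays green for $C/2$. It delays the vehicle by exactly $w$, so the departure time is again known modulo $C$. We call this signal a *hold* of length $w$.

Let $k,r,U$ be positive integers. Put $p=2r+\lceil\log_2\alpha\rceil+1$ and $q=kp$, and define

$$C=2^{r+2}\alpha U\prod_{i=0}^{q-1}(\gamma2^{i+1}+1),\qquad C_j=2^{(k-j)p}C\quad(1\le j\le k).$$

Let $u_j=2^rC_{j+1}$ for $j<k$, and let $u_k=2U$. Then $\alpha2^ru_j\le C_j/2$ for every $j$.

The *clock network* consists of stages $1,\dots,k$ in series. All signals of stage $j$ have cycle time $C_j$. The stage consists of $r$ binary forks followed by one wide fork.

- In *binary fork* $i$, for $0\le i<r$, branch 0 is a street of time $\beta2^iC_j$. Branch 1 is a series of $\alpha2^{i+1}$ holds, each of length $C_j/2$.
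- In the *wide fork*, branch $x$, for $0\le x<2^r$, is a hold of length $\alpha xu_j$ followed by a street of time $\beta(2^r-x)u_j$.

The holds are set for a vehicle that enters their fork at a multiple of $C_j$. By induction, every route does so: a binary fork of stage $j$ takes a multiple of $C_j$, and for $j<k$ every fork of stage $j$ takes a multiple of $C_{j+1}$. The network has $O(k2^r)$ arcs, and its numbers have $O(q^2+\log U)$ bits.

For a given route, let $y_j$ be the $r$-bit number whose bit $i$ is the branch taken in binary fork $i$ of stage $j$. Let $x_j$ be the branch taken in the wide fork of that stage. Put

$$Z=\sum_{j=1}^k y_j2^{(k-j)p}+\sum_{j=1}^{k-1}x_j2^{(k-j-1)p+r}.$$

These terms occupy disjoint blocks of bits, and $Z<2^q$. The route chooses the $(2k-1)r$ bits in these blocks freely, and we call them the *free bits* of $Z$.

**Lemma 1.** *There are constants $c_0$ and $T_0$ such that every route through the clock network costs $c_0$ and ends at time*

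$$T=T_0+\gamma CZ+2\gamma Ux_k.\tag{2}$$

**Proof.** Both branches of binary fork $i$ of stage $j$ cost $\alpha\beta2^iC_j$, and branch 1 takes $\gamma2^iC_j$ longer than branch 0. Branch $x$ of the wide fork costs $\beta\alpha xu_j+\alpha\beta(2^r-x)u_j=\alpha\beta2^ru_j$. It takes time $\beta2^ru_j+\gamma xu_j$. Summing over the forks gives (2). ♦

### Reading the Clock

Consider a condition on the route taken through the clock network. A signal *tests* the condition if, for every route and every arrival time $T+\xi$ with $0\le\xi<U$, the wait is 0 when the condition holds and exceeds $U$ when it fails.

**Lemma 2.** *(a) For $0\le i<q$ and $\eta\in\{0,1\}$, the condition "bit $i$ of $Z$ equals $\eta$" is tested by a signal whose cycle time lies in $[C/2,C]$ and which is green for half of its cycle.*

*(b) For $0\le x<2^r$, the condition "$x_k=x$" is tested by a signal of cycle time $C$.*

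**Proof.** Put $\theta=2\gamma Ux_k+\xi$. The arrival time is $t=T_0+\gamma CZ+\theta$, and

$$0\le\theta<2^{r+1}\gamma U-U.\tag{3}$$

(a) Let $\delta=\gamma C/(\gamma2^{i+1}+1)$ and $P=2^{i+1}\delta$. By the choice of $C$, the number $\delta$ is an integer and $\delta\ge2^{r+1}\gamma U$. Hence $\theta<\delta-U$. Also $2C/3\le P<C$. Since $\gamma C=\gamma P+\delta$, we obtain

$$(t-T_0)\bmod P=\delta\,(Z\bmod 2^{i+1})+\theta.$$

This residue is less than $P/2=2^i\delta$ exactly when bit $i$ of $Z$ is 0. Give the signal cycle time $P$. Make it green when the residue lies in $[0,P/2)$ if $\eta=0$, and when it lies in $[P/2,P)$ if $\eta=1$. The vehicle then finds it green exactly when the condition holds. The signal switches only at residues divisible by $\delta$, so a vehicle that finds it red waits at least $\delta-\theta>U$.

(b) By (3), $(t-T_0)\bmod C=\theta<C/2$. Make the signal green when this residue lies in $[2\gamma Ux,\,2\gamma Ux+U)$. If $x_k=x$, there is no wait. If $x_k<x$, the wait is $2\gamma U(x-x_k)-\xi>U$. If $x_k>x$, the green phase has passed, and the wait is at least $C-\theta>U$. ♦

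The clock network, together with any number of these tests, has $k$ scales.

The Strong Exponential Time Hypothesis (SETH; see Impagliazzo and Paturi [5]) states that for each $\varepsilon>0$ there is a clause width at which satisfiability of CNF formulas with $V$ variables cannot be decided in $O(2^{(1-\varepsilon)V})$ time.

**Theorem 1.** *Fix integers $\alpha>\beta\ge1$. Consider series-parallel road networks with $e^*=0$ in which every signal is green for half of its cycle.*

*(a) With no restriction on the number of scales, the minimum fare route problem is NP-hard.*

*(b) For fixed $k\ge1$, an algorithm with exponent $\lambda$ for $k$ scales decides satisfiability of a CNF formula $\Phi$ with $V$ variables in time $2^{\lambda V/(2k)}|\Phi|^{O(1)}$. Hence SETH implies $\lambda\ge2k$.*

**Proof.** Given $k$, take $r=\lceil V/(2k)\rceil$ and $U=1$. Add unused variables until there are $2kr$. Identify $(2k-1)r$ of them with the free bits of $Z$, and call the other $r$ variables *local*.

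Follow the clock network by a fork with one branch for each assignment to the local variables. The branch begins with a zero-time street. It then contains, in series, one fork for each clause that the local assignment does not satisfy. The fork of a clause has a street of time 1 and, for each nonlocal literal of the clause, a signal testing that the literal is true.

A route costs exactly $c_0$ if and only if it spends no time after the clock network. Such a route meets every test at time $T$ and passes each clause fork through a green signal. By Lemma 2(a), its free bits and its local assignment satisfy $\Phi$. Conversely, a satisfying assignment gives such a route. So the minimum fare is $c_0$ if $\Phi$ is satisfiable, and is larger otherwise.

The network is series-parallel. It has $O(2^r(k+|\Phi|))$ arcs and numbers of $O(k^2r^2)$ bits. For fixed $k$ this proves (b). Taking $k=V$, so that $r=1$, gives a polynomial reduction and proves (a). ♦

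The construction also gives unconditional lower bounds.

**Observation 1.** *For fixed $k$, a node can have $\Omega(n^{2k})$ efficient labels, even with $e^*=0$ and only $k$ distinct cycle times.* The clock network has $2^{2kr}$ routes. Their arrival times are distinct by (2), since $2Ux_k<C$. Their costs are equal, and (1) is strictly increasing in both coordinates, so all their labels are efficient.

**Observation 2.** *The total number of efficient labels can be $\Omega(n^{2k+1})$.* To see this, append a path of $2^r$ streets to the clock network.

## 3. Complexity Relative to the Minimum Weight Clique Problem

The proof of Theorem 1 makes no use of the last choice $x_k$. We now use it to gain one more unit in the exponent, on networks that need not be series-parallel. The sliding window in the proof is taken from the reduction of cliques to cycles by Lincoln, Vassilevska Williams and Williams [8].

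**Minimum Weight $K$-Clique Problem.** Given a graph with $\nu$ vertices and nonnegative integer edge weights bounded by a polynomial in $\nu$, find the least total edge weight of a clique on $K$ vertices.

For fixed $K$, exhaustive search takes $O(\nu^K)$ time. The next theorem is a reduction and assumes no hypothesis about this problem.

**Theorem 2.** *Fix integers $\alpha>\beta\ge1$ and $k,\ell\ge1$. Suppose that the minimum fare route problem has an algorithm with exponent $\lambda$ on road networks with $e^*=0$ and $k$ scales. Then, for $K=(2k+1)\ell$, the minimum weight $K$-clique problem can be solved in time $\nu^{\lambda(\ell+3)}(\log\nu)^{O(1)}$. If the algorithm handles only a common cycle time, the same bound holds for $K=2\ell$.*

**Proof.** Add isolated vertices so that $\nu=2^b$. Let $\omega(v,v')$ be the weight of the edge $vv'$. If there is no such edge, including when $v=v'$, let $\omega(v,v')$ be one more than $K^2$ times the largest edge weight. It suffices to minimize, over all $K$-tuples of vertices, the sum of $\omega$ over all pairs of positions. Let $B=K^2\max\omega$.

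Build the clock network with $r=\ell b$ and $U=\alpha B+1$. The free bits of $Z$ spell the vertices in $(2k-1)\ell$ positions of the tuple, which we call *clock positions*. Denote the vertices in the other positions by $v_1,\dots,v_{2\ell}$. The number $x_k$ spells $v_1,\dots,v_\ell$. The route will choose $v_{\ell+1},\dots,v_{3\ell}$ one at a time, where $v_{2\ell+i}$ is meant to be a copy of $v_i$.

Create layers $0,\dots,2\ell$. Layer $i$ has a node for each value of $(v_{i+1},\dots,v_{i+\ell})$. Redirect branch $x$ of the last wide fork so that it ends at the node of layer 0 spelled by $x$. For $1\le i\le2\ell$ and each value of *window* $i$, namely $(v_i,\dots,v_{i+\ell})$, join the corresponding nodes of layers $i-1$ and $i$ by a *link*, described below. Join each node of layer $2\ell$ to the destination by a signal testing that $x_k$ spells this node.

We assign each pair of positions to one window that contains its non-clock members or their copies.

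- A pair $v_i,v_j$ with $i<j\le 2\ell$ goes to window $i$ if $j-i\le\ell$. Otherwise it goes to window $j$, which contains $v_{2\ell+i}$.
- A pair consisting of $v_i$ and a clock position goes to window $i$.
- A pair of clock positions goes to window 1.

A link is a zero-time street followed by one fork for each pair assigned to its window. This fork has a branch for each choice of vertices in the clock positions of the pair, so it has $1$, $\nu$ or $\nu^2$ branches. A branch checks its choice by at most $2b$ bit tests in series. It ends with a street whose time is the value of $\omega$ on the pair, with the non-clock members read from the window.

After the clock network, every route drives for at most $B<U$ time units. Lemma 2 therefore applies to every test up to and including the first one at which the route waits. If there is such a test, the route costs more than $c_0+\beta U>c_0+\alpha B$. If there is none, all tested conditions hold. In particular $v_{2\ell+i}=v_i$ for $1\le i\le\ell$. The route then costs $c_0$ plus $\alpha$ times the weight of its tuple, which is at most $c_0+\alpha B$. Every tuple arises from a route of this second kind, so the minimum fare determines the minimum weight.

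The network has $k$ scales, $O(\nu^{\ell+3}\log\nu)$ arcs and numbers of $O(\log^2\nu)$ bits. This proves the first claim.

For the second claim, take $k=1$ and keep only branch 0 of each binary fork. Then $Z=0$, and we use no clock positions or bit tests. Every remaining signal has cycle time $C$, and the same argument applies with $K=2\ell$. ♦

**Observation 3.** *For $k$ scales, the resulting clique exponent is $\frac{\lambda}{2k+1}K+3\lambda$. Any $\lambda<2k+1$ therefore saves a constant fraction of the exponent $K$ once $K$ is large. For a common cycle time, the same holds for any $\lambda<2$.*

## 4. An Algorithm for a Fixed Number of Scales

We now allow any rates $0\le\beta\le\alpha$ and any $e^*$. We show that efficient routes can be released from red lights at only a few moments. This bounds the number of efficient labels, which can then be listed by a standard method.

### Working with Efficient Labels

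We compare labels coordinatewise. Appending an arc never decreases a label. By the FIFO property, appending the same arc to two walks preserves an inequality between their labels. Call a path from $s$ *tight* if it repeats no node and each of its prefixes, including the whole path, has an efficient label.

**Lemma 3.** *Every efficient label at a node $v$ is the label of a tight path to $v$.*

**Proof.** Suppose not. Among the counterexamples $(t,D)$ at all nodes, choose one with $t+D$ smallest. Subject to this, choose one attained by a walk $W$ with the fewest arcs. The empty walk is tight, so $W$ consists of a walk $W'$ followed by an arc $a=(u,v)$.

Choose an efficient label $(t',D')$ at $u$ that is no larger than the label of $W'$. Either $t'+D'<t+D$, or $(t',D')=(t,D)$ is the label of $W'$, which has fewer arcs than $W$. In both cases $(t',D')$ is the label of a tight path $P$.

Appending $a$ to $P$ gives a label no larger than $(t,D)$, and hence equal to it. If $P$ avoids $v$, we have obtained a tight path. Otherwise the prefix of $P$ ending at $v$ is a tight path whose label is no larger than $(t,D)$, and hence equal to it. Either case is a contradiction. ♦

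Let $F(u,\tau,v)$ be the earliest arrival time at $v$ of a vehicle that leaves $u$ at time $\tau$. Lemma 2 of [1] confines the duration of a whole optimal walk. The next lemma is a local counterpart, which can be applied separately at each scale.

**Lemma 4.** *Suppose that a tight path is at $u$ at time $\tau$ and later at $v$ at time $t$, and that it incurs excess time $w$ in between. Then*

$$F(u,\tau,v)\le t\le F(u,\tau,v)+w.$$

**Proof.** Write $F=F(u,\tau,v)$. The first inequality holds by definition. Let $D$ be the driving time of the path up to $u$. Its label at $v$ is $(t,\,D+t-\tau-w)$. Continuing from $u$ along a fastest walk instead gives a label no larger than $(F,\,D+F-\tau)$. If $t>F+w$, this label is smaller in both coordinates, which contradicts tightness. ♦

### Counting the Stops

**Lemma 5.** *Let $k\ge1$ and $\rho\ge1$. Suppose that the cycle times greater than $e^*$ are covered by $k$ intervals of the form $[c,\rho c]$. Then the number of efficient labels at each node is at most*

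$$\Lambda=(1+ne^*)\,(1+\rho nm/k)^k.$$

**Proof.** Order the intervals $[c_j,\rho c_j]$ so that $c_1\ge\dots\ge c_k$. Place each signal $a$ with $C_a>e^*$ in one class $S_j$ whose interval contains $C_a$. An arc that belongs to no class has excess time at most $e^*$.

A *stop of class $j$* is a pair $(a,\tau)$, with $a\in S_j$, such that some tight path waits a positive time at $a$ and leaves it at time $\tau$. The stop is located at the head of $a$. We regard the departure from $s$ at time 0 as the only stop of class 0. Let $M_j$ be the number of stops of class at most $j$.

Consider a stop $(a,\tau)$ of class $j\ge1$, located at $v$, and a tight path that ends by making it. Suppose that the last stop of class less than $j$ on this path is located at $u$ and occurs at time $\tau'$. The rest of the path has at most $n-1$ arcs, with the following excess times.

- A signal of class less than $j$ has excess time 0.
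- A signal of class at least $j$ has excess time at most $\rho c_j\le\rho C_a$.
- Any other arc has excess time at most $e^*<C_a$.

By Lemma 4,

$$F(u,\tau',v)\le\tau\le F(u,\tau',v)+\rho(n-1)C_a.$$

Moreover, $a$ turns green at time $\tau$, so $\tau\equiv-h_a\pmod{C_a}$. Given $a$ and the earlier stop, there are therefore at most $\rho(n-1)+1\le\rho n$ possible values of $\tau$. It follows that

$$M_j\le M_{j-1}(1+\rho n|S_j|).$$

Since $M_0=1$ and $\sum_j|S_j|\le m$, the inequality of arithmetic and geometric means gives $M_k\le(1+\rho nm/k)^k$.

Now take an efficient label $(t,D)$ at any node $v$. By Lemma 3, a tight path attains it. After its last stop, this path incurs excess time at most $(n-1)e^*$. By Lemma 4, that stop leaves at most $1+(n-1)e^*$ integer values for $t$. Distinct efficient labels at $v$ have distinct arrival times, and the bound follows. ♦

### The Minimum Fare Algorithm

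We apply the bicriteria label-setting method of Hansen [3] and Martins [9]. It does not need to know the scales.

**Step 1.** Set $D_v=\infty$ for every node $v$. Insert the label $(0,0)$ at $s$ into a heap ordered lexicographically.

**Step 2.** While the heap is nonempty, remove its smallest label $(t,D)$, say at node $v$. If $D\ge D_v$, discard it. Otherwise accept it, set $D_v=D$, and for each arc $a$ leaving $v$ insert $(t+d_a(t),\,D+d^*_a)$ at the head of $a$.

**Step 3.** At each reachable node, select an accepted label that minimizes (1). Predecessor pointers give the route.

The algorithm terminates because each acceptance lowers some $D_v$ to a smaller nonnegative integer. Labels leave the heap in nondecreasing lexicographic order. An efficient label is accepted when it is first removed, since otherwise a different label accepted earlier at that node would be no larger in both coordinates. By induction along tight paths, every efficient label is inserted, and hence accepted. Any other label is at least as large as some efficient label that is removed before it, so it is discarded. Repeated copies are also discarded.

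Thus the algorithm accepts each efficient label once and accepts nothing else. By Lemma 5 it makes at most $1+m\Lambda$ insertions, and so uses $O(m\Lambda\log(m\Lambda))$ operations. We have proved the following theorem.

**Theorem 3.** *Fix $k\ge1$ and $\rho\ge1$. Consider road networks with FIFO streets in which the cycle times greater than $e^*$ are covered by $k$ intervals $[c,\rho c]$. For all $0\le\beta\le\alpha$, the minimum fare route problem can be solved in*

$$O\big(n^{2k+1}(1+ne^*)\log(n+e^*)\big)$$

*operations. If $e^*=0$, the bound is $O(n^{2k+1}\log n)$, and each node has $O(n^{2k})$ efficient labels.*

For example, if street times are constant and the cycle times lie within a constant factor of one another, the bound is $O(n^3\log n)$ however large the numbers are. The algorithm lists all efficient labels, so it also finds the least driving time subject to a deadline. By Observation 2, for $e^*=0$ it is optimal for this listing task up to a logarithmic factor.

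## 5. Cheapest Routes in Networks with a Common Cycle Time

Coordinated lights usually share one cycle time $C$. Assume this, and let $e^*=0$. All the moments at which a given signal turns green are then equivalent, so we need only one state per signal.

We form an auxiliary network $H$ whose nodes are the source $s$ and the $L$ signals. For a signal $a$, let $u_a$ be its head and let $\tau_a=(-h_a)\bmod C$. For the source, let $u_s=s$ and $\tau_s=0$. For each node $a$ of $H$, compute

$$f_a(v)=F(u_a,\tau_a,v)-\tau_a\qquad(v\in N).$$

In a FIFO network this takes one run of Dijkstra's algorithm, or $O(m+n\log n)$ operations [1, 6]. By periodicity, $f_a(v)$ is also the least travel time from $u_a$ to $v$ for every departure time congruent to $\tau_a$ modulo $C$.

Let $b$ be a signal with tail $v$. If $f_a(v)$ is finite and $b$ is red at time $\tau_a+f_a(v)$, add to $H$ an arc $(a,b)$ of length

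$$\alpha f_a(v)+\beta\,d_b(\tau_a+f_a(v)).$$

Let $\mu(a)$ be the distance from $s$ to $a$ in $H$.

**Lemma 6.** *The minimum fare to a reachable node $v$ is the minimum of $\mu(a)+\alpha f_a(v)$ over the nodes $a$ of $H$ for which $\mu(a)$ and $f_a(v)$ are finite.*

**Proof.** Take a shortest path in $H$ from $s$ to such a node $a$. Replace each of its arcs by the corresponding fastest walk followed by the signal, and finish with a fastest walk from $u_a$ to $v$. By induction, the resulting walk leaves each signal $b$ of the path at a time congruent to $\tau_b$, so every piece takes its tabulated time. Since $\beta\le\alpha$, each fastest walk costs at most $\alpha$ times its duration. Hence the minimum fare is at most $\mu(a)+\alpha f_a(v)$.

Conversely, by (1) and Lemma 3, some minimum fare route to $v$ is a tight path. Cut it at the signals where it waits a positive time. The pieces that remain have no excess time, so by Lemma 4 each is a fastest walk. Each also costs exactly $\alpha$ times its duration. The source and these signals therefore form a path in $H$, ending at some node $a$. The fare equals the length of this path plus $\alpha f_a(v)$, and so is at least $\mu(a)+\alpha f_a(v)$. ♦

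The computation consists of $L+1$ runs of Dijkstra's algorithm in $G$, one run in $H$ taking $O((L+1)^2)$ operations, and $O((L+1)n)$ operations to evaluate the minima. Since $L\le m$, we obtain our last theorem.

**Theorem 4.** *If $0\le\beta\le\alpha$, $e^*=0$ and all $L$ signals have the same cycle time, then the minimum fare route problem can be solved in $O((L+1)(m+n\log n))$ operations. In a road network this is $O(n^2\log n)$.*
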